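# When Is the Viscosity Step Needed? Strong Convergence of the Projection Algorithm for Affine Split Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscosity step is often added to the projection algorithm for the split variational inequality problem in order to make it converge strongly. We determine the constraint sets $C$ and $Q\ni0$ for which this step can be dropped for all solvable problems with affine inverse strongly monotone operators, when the parameters are constant and $\lambda<2\eta$. This is possible exactly when $C$ is boundedly compact, or when $Q$ is a subspace and each point of $C$ is a point of continuity or an intrinsic core point. The same condition characterizes strong convergence for operators that are polynomial near the solutions. In particular, strong convergence fails for a compact nonsymmetric linear operator and a single half-space. We also construct a closed subspace of $\ell^2$ for which the Douglas–Rachford method with the positive cone fails to converge strongly.

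**Keywords:** split variational inequality problem, strong convergence, metric projection, polynomial operator, Douglas–Rachford method.

## 1 INTRODUCTION

Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $F:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inequality problem of Censor, Gibali and Reich [2] is to

$$\text{find } p\in\Omega:=S_{(A,C)}\cap F^{-1}\big(S_{(B,Q)}\big),\tag{SVIP}$$

where $S_{(A,C)}=\{p\in C:\langle Ap,x-p\rangle\ge0\ \ \forall x\in C\}$.

For inverse strongly monotone $A$ and $B$, the projection algorithm of [2] converges weakly. Thang and Loan [1] obtain strong convergence by adding a viscosity step. Their test problem has linear operators, a half-space and a ball. It is finite-dimensional, so the two kinds of convergence coincide there. Is the viscosity step needed for such simple data in infinite dimensions?

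Earlier results leave this question open. Averaged iterations converge strongly for linear maps, and more generally for odd maps, by the theorem of Baillon, Bruck and Reich [3]; see also [4, 5, 6]. The projection onto a half-space is not odd.

In the other direction, strong convergence fails in the examples of Genel and Lindenstrauss [7], Baillon [8], Güler [9] and Hundal [10]. Bauschke and Tung [11, 12] showed that it can fail for Cesàro means too. These examples build an infinite motion into a specially constructed nonlinear map or convex set. Borwein, Sims and Tam [13] gave sufficient conditions for norm convergence with more realistic sets.

In this paper we prove the following results for inverse strongly monotone operators.

- Theorem 3.1 characterizes the pairs $(C,Q)$, with $0\in Q$, for which the algorithm of [1], with constant parameters and no viscosity step, converges strongly on all solvable affine problems.
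- Theorem 3.2 gives the positive half. It needs no oddness and covers operators that are polynomial near the limit point.
- Theorem 3.3 gives the negative half. One half-space and one nonsymmetric linear operator suffice. The same instance defeats the extragradient, Tseng and proximal point methods, together with their Cesàro means.

As in [7, 8, 10], the divergent orbit makes infinitely many quarter turns with almost no loss of norm. The new point is that a linear operator and one constraint can produce all these turns, because the constraint becomes active and inactive in turn.

## 2 PRELIMINARIES

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, and $b_0,b_1,\dots$ for the standard basis of $\ell^2$. An operator $A$ is *$\eta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$. A map is *averaged* if it equals $(1-a)I+aN$ with $a\in(0,1)$ and $N$ nonexpansive. For a fixed point $p$ of $T$, put
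$$\Delta_T(x)=\|x-p\|^2-\|Tx-p\|^2.$$

**Lemma 2.1** (see [14, Chapters 4 and 5]).

(i) *If $A$ is $\eta$-inverse strongly monotone and $0<\lambda<2\eta$, then $I-\lambda A$ is averaged. So is $P_C$, and $\operatorname{Fix}P_C(I-\lambda A)=S_{(A,C)}$.*

(ii) *A composition of two averaged maps is averaged. If they have common fixed points, these are exactly its fixed points.*

(iii) *If $T$ is averaged and $Tp=p$, then $\|x-Tx\|^2\le K\Delta_T(x)$ for some $K$ and all $x$. Every orbit of $T$ converges weakly to a fixed point.*

For $T:\mathcal H_2\to\mathcal H_2$ and $\gamma>0$ with $\gamma\|F\|^2\le1$, put $\widetilde T=I-\gamma F^*(I-T)F$. Expanding the square gives
$$\|\widetilde Tx-\widetilde Ty\|^2\le\|x-y\|^2-\gamma\big(\|Fx-Fy\|^2-\|TFx-TFy\|^2\big).\tag{2.1}$$
The operation $T\mapsto\widetilde T$ is affine and sends $I$ to $I$, so it preserves averagedness. If $T$ is averaged and fixes $Fp$, then $\Delta_{\widetilde T}(x)\ge\gamma\Delta_T(Fx)$, and hence $\operatorname{Fix}\widetilde T=F^{-1}(\operatorname{Fix}T)$.

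**Definition 2.1.** A point $p\in C$ is a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $p$ converges strongly. It belongs to the *intrinsic core* $\operatorname{icr}C$ if for each $x\in C$ there is $t>0$ with $p-t(x-p)\in C$.

**Lemma 2.2.** *Let $p\in\operatorname{icr}C$ and $R>0$. There is $\theta>0$ such that $p-\theta(x-p)\in C$ for all $x\in C$ with $\|x-p\|\le R$.*

*Proof.* Take $p=0$ and $C_R=\{x\in C:\|x\|\le R\}$. The closed sets $\{x\in C_R:-x/n\in C\}$ cover $C_R$. By Baire's theorem, one of them contains a relative neighbourhood of some $x_0\in C_R$. Hence there is $t\in(0,1)$ with $-((1-t)x_0+tx)/n\in C$ for all $x\in C_R$. Averaging this point with $(1-t)x_0/n\in C$ gives $-tx/(2n)\in C$. ∎

**Definition 2.2.** Let $A$ be monotone and put $\delta(x)=\langle A(p+x)-Ap,x\rangle$. We call $A$ *balanced at $p$* if for every $R>0$ there are $\theta,K>0$ such that $\delta(-\theta x)\le K\delta(x)$ whenever $\|x\|\le R$.

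This is an operator analogue of the weakened evenness that Okochi [6] used for convex functions.

**Lemma 2.3.** *A monotone operator that agrees with a continuous polynomial on a neighbourhood of $p$ is balanced at $p$.*

*Proof.* Let $m$ be the degree. Choose $\theta\in(0,1]$ so that the neighbourhood contains the closed ball of radius $\theta R$ about $p$. For $\|x\|\le R$, the function $\varphi(s)=\delta(sx)$ is a polynomial of degree at most $m+1$ on $[-\theta,\theta]$. Monotonicity gives $0\le\varphi(s)\le\delta(x)$ on $[0,1]$. Equivalence of norms on polynomials of degree at most $m+1$ now gives
$$\varphi(-\theta)\le K_m\max_{[0,\theta]}|\varphi|\le K_m\delta(x).\qquad∎$$

The next condition goes back to Brézis and Browder [4].

**Definition 2.3.** An averaged map $T$ is *almost odd* at a fixed point $p$ if, on each ball about $p$, there is $K$ such that
$$\langle Tx-p,Ty-p\rangle-\langle x-p,y-p\rangle\le K\big(\Delta_T(x)+\Delta_T(y)\big).\tag{2.2}$$

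**Lemma 2.4.** *The following maps are almost odd at $p$:*

(i) *$P_C$, if $p\in\operatorname{icr}C$;*

(ii) *$x\mapsto x-\lambda(Ax-Ap)$, if $A$ is $\eta$-inverse strongly monotone and balanced at $p$, and $0<\lambda<2\eta$;*

(iii) *a composition of two maps that are almost odd at $p$;*

(iv) *$\widetilde T$, if $T$ is almost odd at $Fp$.*

*Proof.* Take $p=0$.

(i) Put $n_x=x-P_Cx$. Then $\langle n_x,P_Cx\rangle\ge0$ and $\Delta_{P_C}(x)=\|n_x\|^2+2\langle n_x,P_Cx\rangle$. By Lemma 2.2 we have $-\theta P_Cy\in C$, so
$$-\langle n_x,P_Cy\rangle\le\theta^{-1}\langle n_x,P_Cx\rangle.$$
The left side of (2.2) equals $-\langle n_x,P_Cy\rangle-\langle n_y,P_Cx\rangle-\langle n_x,n_y\rangle$, and the claim follows.

(ii) We may assume $A0=0$. Put $x'=-\theta x$ and $y'=-\theta y$. Monotonicity for the pairs $(x,y')$, $(y,x')$ and $(x',y')$ gives
$$\begin{aligned}
-\theta\langle Ax,y\rangle+\langle Ay',x\rangle&\le\delta(x)+\delta(y'),\\
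-\theta\langle Ay,x\rangle+\langle Ax',y\rangle&\le\delta(y)+\delta(x'),\\
-\langle Ax',y\rangle-\langle Ay',x\rangle&\le\theta^{-1}\big(\delta(x')+\delta(y')\big).
\end{aligned}$$
Adding these and using balance, we get
$$-\langle Ax,y\rangle-\langle Ay,x\rangle\le K'\big(\delta(x)+\delta(y)\big).$$
This implies (2.2), because $\eta\|Ax\|^2\le\delta(x)$ and $\Delta_{I-\lambda A}(x)\ge\lambda(2-\lambda/\eta)\delta(x)$.

(iii) Add the two inequalities (2.2), using $\Delta_{T_2T_1}(x)=\Delta_{T_1}(x)+\Delta_{T_2}(T_1x)$.

(iv) With $G=(I-T)F$, the left side of (2.2) for $\widetilde T$ equals
$$\gamma\big(\langle TFx,TFy\rangle-\langle Fx,Fy\rangle\big)-\gamma\langle Gx,Gy\rangle+\gamma^2\langle F^*Gx,F^*Gy\rangle.$$
Now use (2.2) for $T$, Lemma 2.1(iii), and $\gamma\Delta_T(Fx)\le\Delta_{\widetilde T}(x)$. ∎

**Lemma 2.5** (compare [3, 4]). *If $T$ is almost odd at $p$ and $x^k=T^kx^0\rightharpoonup p$, then $x^k\to p$.*

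*Proof.* Take $p=0$. The numbers $r_k=\|x^k\|^2$ decrease to a limit $r_\infty$. Summing (2.2) over the pairs $(x^k,x^{k+i})$ with $n\le k<m$ gives
$$\langle x^m,x^{m+i}\rangle\le\langle x^n,x^{n+i}\rangle+2K(r_n-r_\infty).$$
Since $x^{m+1}-x^m\to0$, the left side tends to $r_\infty$ as $m\to\infty$. Letting $i\to\infty$ and then $n\to\infty$ gives $r_\infty=0$. ∎

## 3 MAIN RESULTS

**Assumption 3.1.**

(A1) $A:\mathcal H_1\to\mathcal H_1$ and $B:\mathcal H_2\to\mathcal H_2$ are $\eta$-inverse strongly monotone for some $\eta>0$.

(A2) $F$ is bounded and linear, and $\Omega\ne\emptyset$.

(A3) $0<\lambda<2\eta$, $\gamma>0$, $\gamma\|F\|^2<1$, $\beta_k\ge0$ and $\sup_k\beta_k<1$.

We study the algorithm of [1] with the viscosity step removed.

**Algorithm 3.1.**

**Step 0.** Choose $x^0\in\mathcal H_1$ and put $k=0$.

**Step 1.** $u^k=\beta_kx^k+(1-\beta_k)P_C(x^k-\lambda Ax^k)$.

**Step 2.** $v^k=P_Q(Fu^k-\lambda BFu^k)$.

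**Step 3.** $x^{k+1}=u^k+\gamma F^*(v^k-Fu^k)$. Increase $k$ by one and return to Step 1.

For $\beta_k=0$, the sequence $\{u^k\}$ follows the algorithm of [2].

**Theorem 3.1.** *Fix nonempty closed convex sets $C$ and $Q$ with $0\in Q$, and let $\beta_k=\beta\in[0,1)$ be constant. The following are equivalent.*

(i) *Algorithm 3.1 converges strongly from every $x^0$, whenever Assumption 3.1 holds and $A,B$ are affine.*

(ii) *Algorithm 3.1 converges strongly from every $x^0$, whenever Assumption 3.1 holds and $A,B$ agree with continuous polynomials near each point of $\Omega$ and $F(\Omega)$, respectively.*

(iii) *Either $C$ is boundedly compact, or $Q$ is a subspace and every point of $C\setminus\operatorname{icr}C$ is a point of continuity of $C$.*

We derive this from two pointwise results.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $\beta_k=\beta$ is constant. Then $\{x^k\}$ converges weakly to some $p\in\Omega$. The convergence is strong in each of the following cases:*

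(a) *$p$ is a point of continuity of $C$;*

(b) *$p\in\operatorname{icr}C$, $Fp\in\operatorname{icr}Q$, and $A,B$ are balanced at $p,Fp$, respectively.*

*Proof.* Put $T_1=P_C(I-\lambda A)$, $T_2=P_Q(I-\lambda B)$ and $W_1=\beta I+(1-\beta)T_1$. The algorithm iterates $W=\widetilde T_2W_1$. By Lemma 2.1 and (2.1), $W$ is averaged and $\operatorname{Fix}W=\Omega$. Thus $x^k\rightharpoonup p\in\Omega$.

*Case (a).* Since $\Delta_{W_1}(x^k)\le\Delta_W(x^k)\to0$, we have $x^k-T_1x^k\to0$. The points $T_1x^k\in C$ converge weakly to $p$, and therefore strongly.

*Case (b).* Since $p\in S_{(A,C)}\cap\operatorname{icr}C$, the vector $Ap$ is orthogonal to $C-p$. Hence $T_1x=P_C(x-\lambda(Ax-Ap))$. By Lemma 2.4(i)–(iii), $T_1$ is almost odd at $p$. Likewise, $T_2$ is almost odd at $Fp$.

Part (iv) of that lemma applies to $\widetilde T_2$. It also applies to $W_1$, with $I$ and $1-\beta$ in place of $F$ and $\gamma$. So $W$ is almost odd at $p$, and Lemma 2.5 finishes the proof. ∎

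For the negative result, put
$$D=C\cap F^{-1}(Q),\qquad\psi(x)=\operatorname{dist}(x,C)+\operatorname{dist}(Fx,Q).$$

**Definition 3.1.** A point $p\in D$ is an *escape point* if there are $r>0$ and unit vectors $e_0,e_1,\dots$ such that:

(E1) $e_n\rightharpoonup0$, and $p+re_n\in D$ for all $n\ge0$;

(E2) for each $\theta>0$ there are $a\in\mathcal H_1$ and $\Lambda\ge0$ with $\langle a,e_0\rangle=1$ and
$$\langle a,x-p\rangle\ge-\theta-\Lambda\psi(x)\quad\text{for all }x\in\mathcal H_1.$$

**Definition 3.2.** An iteration $x^{k+1}=W_kx^k$ is *admissible* for $A$ if there are $c,K>0$ and numbers $h_k$ in a compact subset of $(0,\infty)$ such that
$$\|W_kx-y\|^2\le\|x-y\|^2-2h_k\langle Ay,x-y\rangle-c\big(\|Ax\|+\psi(x)\big)^2+K\|Ay\|^2\tag{3.1}$$
for all $k$, all $x\in\mathcal H_1$ and all $y\in D$.

**Lemma 3.1.** *Let $A$ be $\eta$-inverse strongly monotone.*

(i) *Under (A3), Algorithm 3.1 with $B=0$ is admissible.*

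(ii) *Let $F=0$ and $0\in Q$. The extragradient method [15] and Tseng's method [16] with $0<\lambda<\eta$ are admissible. So is the proximal point method for $A+N_C$ with any fixed $\lambda>0$, where $N_C$ is the normal cone operator.*

*Proof.* (i) Put $\bar x=P_C(x-\lambda Ax)$ and $d=\|x-\lambda Ax-\bar x\|$. For $y\in D$,
$$\|\bar x-y\|^2\le\|x-y\|^2-2\lambda\langle Ay,x-y\rangle-2\lambda\eta\|Ax-Ay\|^2+\lambda^2\|Ax\|^2-d^2.$$
Since $\lambda<2\eta$, the third and fourth terms together are at most $-c_1\|Ax\|^2+K_1\|Ay\|^2$, for some $c_1,K_1>0$. Steps 1–3 give
$$\|u-y\|^2\le\beta_k\|x-y\|^2+(1-\beta_k)\|\bar x-y\|^2,$$
$$\|W_kx-y\|^2\le\|u-y\|^2-\gamma\operatorname{dist}(Fu,Q)^2.$$
Finally, $\psi(x)\le(1+\|F\|)(\lambda\|Ax\|+d)+\operatorname{dist}(Fu,Q)$. This yields (3.1) with $h_k=(1-\beta_k)\lambda$.

(ii) Each of these methods satisfies the standard inequality
$$\|W_kx-y\|^2\le\|x-y\|^2-c_0\|x-\bar x\|^2-2\lambda\langle A\bar x,\bar x-y\rangle,\qquad y\in C.$$
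For the first two methods, $\bar x=P_C(x-\lambda Ax)$ and $c_0=1-\lambda^2/\eta^2$. For the third, $\bar x=W_kx$ and $c_0=1$. In all cases,
$$\langle A\bar x,\bar x-y\rangle\ge\langle Ay,x-y\rangle+\eta\|A\bar x-Ay\|^2-\|Ay\|\,\|x-\bar x\|,$$
$$\|Ax\|+\psi(x)\le\|A\bar x-Ay\|+\|Ay\|+(1+1/\eta)\|x-\bar x\|.$$
Young's inequality gives (3.1). ∎

**Theorem 3.3.** *Let $p$ be an escape point. There is an injective, affine, $\frac14$-inverse strongly monotone operator $A$ with $Ap=0$ such that, for every iteration admissible for $A$:*

(i) *all orbits converge weakly to $p$;*

(ii) *for all $x^0$ in some open set meeting $D$, neither the orbit nor its Cesàro means converge strongly.*

*Proof.* **1. A model operator on $\ell^2$.**

Put $s_i=2^{-i-1}$, $\kappa_i=(1-s_i^2)^{1/2}$, and
$$z_0=b_0,\qquad z_{i+1}=s_iz_i+\kappa_ib_{2i+2},\qquad g_i=\kappa_iz_i-s_ib_{2i+2}.$$
The unit vector $z_i$ is a nonnegative combination of $b_0,b_2,\dots,b_{2i}$, with coefficient sum at most $2$. Also
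$$\pi_i:=\langle z_i,b_0\rangle>0,\qquad\|z_i-b_{2i}\|\le4s_i.$$

Let $E_i=\operatorname{span}\{g_i,b_{2i+1}\}$. By induction we have the orthogonal decomposition
$$\ell^2=(E_0\oplus\dots\oplus E_{i-1})\oplus\mathbb Rz_i\oplus\overline{\operatorname{span}}\{b_n:n>2i\}.\tag{3.2}$$
Since $z_i\rightharpoonup0$, it follows that $\ell^2=\bigoplus_iE_i$.

For a decreasing sequence $\omega_i\in(0,1]$, chosen below, define
$$R_i\xi=\langle\xi,g_i\rangle b_{2i+1}-\langle\xi,b_{2i+1}\rangle g_i,\qquad A_0=\sum_{i\ge0}\big(\omega_i^2P_{E_i}-\omega_iR_i\big).$$
The operator $R_i$ is a quarter turn of $E_i$. Therefore
$$\langle A_0\xi,\xi\rangle=\sum_i\omega_i^2\|P_{E_i}\xi\|^2\le\|A_0\xi\|^2\le2\langle A_0\xi,\xi\rangle.\tag{3.3}$$

**2. Construction of $A$.**

Let $a_i,\Lambda_i$ be given by (E2) for $\theta_i=\frac14\min\{1,r\}\pi_is_i^2$. Keep $e_0$, and replace $\{e_n\}_{n\ge1}$ by a subsequence such that, for $n\ge1$,
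$$|\langle e_n,e_m\rangle|\le4^{-n-1}\ \ (m<n),\qquad|\langle a_i,e_n\rangle|\le2^{-n}\theta_i\ \ (i\le n).\tag{3.4}$$

Define $U:\ell^2\to\mathcal H_1$ by $Ub_n=e_n$. In row $n$ of the Gram matrix, the off-diagonal entries have absolute sum at most $(n+\frac13)4^{-n-1}\le2^{-n-1}$. Hence
$$\|U^*U-I\|\le\tfrac12,\qquad\|(U^*U-I)b_n\|\le2^{-n-1}.\tag{3.5}$$
Put $V=(U^*U)^{-1}U^*$ and $N=I-UV$. Then $\|U\|,\|V\|\le\sqrt2$, and $N$ is the orthogonal projection onto $(\operatorname{ran}U)^\perp$.

Starting from $\omega_{-1}=1$, set
$$L_i=1+\frac2{\pi_i}\Big(\Lambda_i+\frac{3\|a_i\|}{\omega_{i-1}}\Big),\qquad\omega_i=\frac{s_i^2\,\omega_{i-1}}{L_i^2},\tag{3.6}$$
and define
$$Ax=V^*A_0V(x-p)+N(x-p).$$
The two summands are orthogonal. By (3.3), $\|Ax\|^2\le4\langle Ax,x-p\rangle$, and $Ax=0$ only for $x=p$. Thus $A$ is injective and $\frac14$-inverse strongly monotone.

**3. For all $x\in\mathcal H_1$ and $i\ge0$,**
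$$\langle z_i,V(x-p)\rangle\ge-s_i^2\big(1+\|x-p\|\big)-L_i\big(\|Ax\|+\psi(x)\big).\tag{3.7}$$

To see this, decompose $\zeta=V(x-p)$ as $\zeta'+\langle\zeta,z_i\rangle z_i+\zeta''$ according to (3.2). Then
$$x-p=N(x-p)+U\zeta'+\langle\zeta,z_i\rangle Uz_i+U\zeta''.$$
Since $A_0\zeta=U^*Ax$, relations (3.3) and (3.4) give
$$\|N(x-p)\|\le\|Ax\|,\qquad\|U\zeta'\|\le\frac{2\|Ax\|}{\omega_{i-1}},\qquad|\langle a_i,U\zeta''\rangle|\le\sqrt2\,\theta_i\|x-p\|.$$
So (E2) implies
$$\langle a_i,Uz_i\rangle\langle\zeta,z_i\rangle\ge-\theta_i\big(1+\sqrt2\|x-p\|\big)-\Lambda_i\psi(x)-\frac{3\|a_i\|}{\omega_{i-1}}\|Ax\|.$$
Applying (E2) at $p+re_n\in D$ gives $\langle a_i,e_n\rangle\ge-\theta_i/r$. Hence $\langle a_i,Uz_i\rangle\ge\pi_i-2\theta_i/r\ge\pi_i/2$. Dividing by this number proves (3.7).

**4. A comparison curve in $D$.**

Stage $i$ consists of two arcs, parametrized by $t\in[0,\pi/2]$. Each has a speed $\sigma$ and a multiplier $\mu(t)\ge0$.

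| Arc | $\xi(t)$ | $\sigma$ | $\mu(t)$ |
|---|---|---|---|
| free | $\cos t\,z_i+\sin t\,b_{2i+1}$ | $\omega_i$ | $0$ |
| constrained | $\cos t\,b_{2i+1}+\sin t\,b_{2i+2}$ | $s_i\omega_i$ | $\kappa_i\omega_i\cos t$ |

Both arcs are orthogonal to $E_0,\dots,E_{i-1}$. By (3.6), it follows that $A_0\xi=-\omega_iR_i\xi+O(s_i^2\omega_i)$. Moreover,
$$R_iz_i=\kappa_ib_{2i+1},\qquad R_ib_{2i+1}=-\kappa_iz_i+s_ib_{2i+2},\qquad R_ib_{2i+2}=-s_ib_{2i+1}.$$
On both arcs we therefore have
$$\sigma\xi'+A_0\xi=\mu z_i+O(s_i\sigma).$$

Put $\rho=r/3$ and $y(t)=p+\rho U\xi(t)$. The coordinates of $\xi(t)$ are nonnegative and have sum at most $3$, so $y(t)\in D$ by (E1) and convexity. By (3.5), $U\xi'=V^*U^*U\xi'=V^*\xi'+O(s_i)$. Consequently,
$$\sigma y'+Ay=\rho\mu V^*z_i+O(s_i\sigma),\qquad\|Ay\|^2=O(\omega_i^2)=O(s_i\sigma).\tag{3.8}$$

**5. Every admissible iteration follows the curve.**

Taking $y=p$ in (3.1) shows that $\|x^k-p\|$ is nonincreasing and that $Ax^k\to0$. Every weak cluster point is then a zero of the continuous affine operator $A$. This proves (i).

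From now on let $\|x^0-p\|\le r$. The constants in $O(\cdot)$ depend only on $r$, on $c$ and $K$, and on the bounds for $h_k$.

Consider an arc of stage $i$, and suppose that $t^+=t+h_k\sigma\le\pi/2$. Write $y=y(t)$, $y^+=y(t^+)$ and $\Psi=\|Ax^k\|+\psi(x^k)$. We have
$$\|x^k-y^+\|^2\le\|x^k-y\|^2-2\langle y^+-y,x^k-y^+\rangle$$
and $y^+-y=h_k\sigma y'(t^+)+O(\sigma^2)$, where $\sigma\le s_i$. Applying (3.1) at $y^+$ and using (3.8), we obtain
$$\|x^{k+1}-y^+\|^2-\|x^k-y\|^2\le-2h_k\rho\,\mu(t^+)\langle z_i,V(x^k-y^+)\rangle-c\Psi^2+O(s_i\sigma).$$

On a free arc the first term on the right vanishes. On a constrained arc, $\langle z_i,V(y^+-p)\rangle=0$. By (3.7) and (3.6), the first two terms are then at most
$$O(s_i^2\omega_i)+O(\omega_iL_i)\Psi-c\Psi^2\le O\big(s_i^2\omega_i+\omega_i^2L_i^2\big)=O(s_i\sigma).$$
In both cases,
$$\|x^{k+1}-y^+\|^2\le\|x^k-y\|^2+O(s_i\sigma).\tag{3.9}$$

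Start a comparison sequence at $y^0=p+\rho Uz_{i_0}\in D$. Advance its parameter by $h_k\sigma$ at step $k$. When this would pass $\pi/2$, first move the comparison point to the beginning of the next arc.

Such a move has length $O(s_i)$. Since all points are bounded, it changes the squared distance to $x^k$ by $O(s_i)$. Each arc takes $O(1/\sigma)$ steps, so (3.9) also contributes $O(s_i)$ per arc. Summing over $i\ge i_0$ gives
$$\|x^k-y^k\|^2\le\|x^0-y^0\|^2+O(2^{-i_0})\quad\text{for all }k.$$
For large $i_0$ and any $x^0$ with $\|x^0-y^0\|<\rho/8$, we conclude that $\|x^k-y^k\|\le\rho/4$ for all $k$.

**6. Strong convergence fails.**

Put $w_i=e_{2i}+e_{2i+1}$, so that $\|w_i\|\le2$. On the free arc of stage $i$,
$$\langle y(t)-p,w_i\rangle=\rho(\cos t+\sin t)+O(s_i).$$
For large $i$, it follows that $\langle x^k-p,w_i\rangle\ge\rho/3$ throughout this arc. Hence $x^k\not\to p$.

This arc takes at least a constant times $1/\omega_i$ steps. All earlier arcs together take $O(1/(s_{i-1}\omega_{i-1}))=O(s_i/\omega_i)$ steps. Thus, for large $i$, the Cesàro mean $\bar x$ at the end of the arc satisfies $\langle\bar x-p,w_i\rangle\ge\rho/4$. Both sequences converge weakly to $p$, so (ii) follows. ∎

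*Proof of Theorem 3.1.* Clearly (ii) implies (i).

Every point of a boundedly compact set is a point of continuity, and a subspace equals its intrinsic core. So (iii) implies (ii), by Theorem 3.2 and Lemma 2.3.

Suppose that (iii) fails. It suffices to find $F$ for which there is an escape point $p$. Indeed, take $A$ from Theorem 3.3 and $B=0$. Then $\Omega=\{p\}$, and Lemma 3.1(i) shows that (i) fails.

*Case 1. Some $p\in C\setminus\operatorname{icr}C$ is not a point of continuity.*

Take $F=0$, so that $D=C$. There is a sequence in $C$ that converges weakly to $p$ and stays away from $p$. By convexity, it yields weakly null unit vectors $e_n$, $n\ge1$, with $p+re_n\in C$ for some $r>0$.

Since $p\notin\operatorname{icr}C$, after decreasing $r$ we also find a unit vector $e_0$ with $p+re_0\in C$ and $p-\theta e_0\notin C$ for all $\theta>0$. Strict separation gives $a$ such that
$$\langle a,x-p\rangle>-\theta\langle a,e_0\rangle\quad\text{for all }x\in C.$$
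Taking $x=p$ shows that $\langle a,e_0\rangle>0$. After normalizing $a$, condition (E2) holds with $\Lambda=\|a\|$.

*Case 2. $C$ is not boundedly compact and $Q$ is not a subspace.*

Some $p\in C$ is not a point of continuity. Replacing it, if necessary, by its midpoint with a nonzero point of $C$, we may assume $p\ne0$. Choose weakly null unit vectors $e_n$, $n\ge0$, with $p+re_n\in C$ and with $e_0$ not parallel to $p$.

Take $y\in\overline{\operatorname{span}}\,Q\setminus Q$, and put $q=P_Qy$ and $\nu=q-y$. The function $\langle\nu,\cdot-q\rangle$ is nonnegative on $Q$. It does not vanish identically on $Q$, since it is negative at $y$ and $0\in Q$. After rescaling $\nu$, there is $q'\in Q$ with $\langle\nu,q'-q\rangle=r$.

Pass to a subsequence of $\{e_n\}_{n\ge1}$ as in (3.4), so that an orthonormal basis of $\operatorname{span}\{p,e_0\}$ followed by $e_1,e_2,\dots$ has a bounded invertible Gram matrix. There is then a bounded linear $F$ with
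$$Fp=q,\qquad Fe_0=(q'-q)/r,\qquad Fe_n=0\quad(n\ge1).$$
Thus (E1) holds. For $a=F^*\nu$ we have $\langle a,e_0\rangle=1$ and
$$\langle a,x-p\rangle=\langle\nu,Fx-q\rangle\ge-\|\nu\|\operatorname{dist}(Fx,Q),$$
which gives (E2). ∎

Taking $\mathcal H_2=\{0\}$ and using Lemma 3.1(ii), we obtain a statement about a single variational inequality.

**Corollary 3.1.** *The iteration $x^{k+1}=P_C(x^k-\lambda Ax^k)$ converges strongly for all $x^0$, all affine $\eta$-inverse strongly monotone $A$ with $S_{(A,C)}\ne\emptyset$, and all $\lambda\in(0,2\eta)$, if and only if every point of $C\setminus\operatorname{icr}C$ is a point of continuity.*

*If this condition fails, there is one such operator for which this iteration and the three methods of Lemma 3.1(ii) all fail to converge strongly from suitable starting points.*

Balls, closed affine subspaces and the cone $\{(t,x):\|x\|\le t\}$ satisfy the condition. It fails for half-spaces of an infinite-dimensional space, for the positive cone of $\ell^2$, and for the box $\{|x|\le1\text{ a.e.}\}$ in $L^2(0,1)$.

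## 4 EXAMPLES

The phenomenon does not occur in finite dimensions, so we give explicit examples in $\ell^2$ rather than numerical tests.

**Example 4.1 (a half-space and a ball).** As in [1], let $C$ be a half-space and $Q$ the unit ball. Take $C=\{x:x_0\ge0\}$, $F=I$ and $B=0$. Then $0$ is an escape point, with $e_n=b_n$, $a=b_0$ and $r=\Lambda=1$.

In the proof of Theorem 3.3 we may take $U=I$, so $A=A_0$ is linear, compact and normal. For every choice of parameters satisfying (A3), Algorithm 3.1 fails to converge strongly from suitable starting points. The viscosity algorithm of [1] converges strongly on this problem.

The same $A$ works with $F=0$. The iteration map $P_C(I-\lambda A)$ then consists of just two linear pieces, which differ by an operator of rank one.

**Remark 4.1.** The matrices in [1] are symmetric, whereas $A_0$ is not. For $x^{k+1}=P_C(x^k-\lambda Ax^k)$ with a half-space $C$ and $\lambda\le\eta$, this cannot be avoided. The argument follows Bruck [5].

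Let $A=\nabla f$ with $f$ convex and quadratic, and place the origin at the weak limit. If this limit is interior to $C$, Theorem 3.2 applies. If only finitely many iterates lie on $\partial C$, that theorem applies to a tail of the orbit, with $C$ replaced by $\mathcal H_1$.

Otherwise, for infinitely many $m$ we have $-x^m\in C$ and $f(-x^m)=f(x^m)$. The values $f(x^k)$, $k\ge1$, are nonincreasing, and
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\lambda\big(f(x^{k+1})-f(y)\big),\qquad y\in C.$$
Taking $y=-x^m$ gives $\|2x^m\|\le\|x^n+x^m\|$ for $n\le m$. Letting $m\to\infty$ and then $n\to\infty$ shows that $\|x^k\|\to0$.

**Example 4.2 (Douglas–Rachford for a subspace and the positive cone).** Put $\omega_n=2^{-n^2}$ and
$$g_0=b_0-\omega_0b_1,\qquad g_n=b_n+\omega_{n-1}b_{n-1}-\omega_nb_{n+1}\quad(n\ge1).$$
Let $M$ be the closed span of the $g_n$ with $n$ even. The $g_n$ with $n$ odd are orthogonal to $M$. Writing $x=x^+-x^-$ for the positive and negative parts, the Douglas–Rachford operator for $\ell^2_+$ and $M$ is the nonexpansive map
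$$Tx=x-x^++P_M(2x^+-x)=P_Mx^+-P_{M^\perp}x^-.$$

*For large even $n_0$, neither $\{T^kb_{n_0}\}$ nor its projection onto either set converges strongly.*

To prove this, define
$$y_0=b_0,\qquad y_1=b_1+\omega_0b_0,\qquad y_n=b_n+\frac{\omega_{n-1}}{\omega_{n-2}}\,y_{n-2}.$$
These vectors are nonnegative, $y_n$ is supported in $\{0,\dots,n\}$, and $\|y_n-b_n\|+\|g_n-b_n\|=O(4^{-n})$.

Let $\Pi_n=P_M$ for even $n$, and $\Pi_n=P_{M^\perp}$ for odd $n$. The vector $y_n-\omega_nb_{n+1}$ equals $g_n$ for $n=0,1$. For $n\ge2$,
$$y_n-\omega_nb_{n+1}=g_n+\frac{\omega_{n-1}}{\omega_{n-2}}\big(y_{n-2}-\omega_{n-2}b_{n-1}\big).$$
By induction, it lies in the range of $\Pi_n$. Since $\Pi_ng_n=g_n$ and $\Pi_ng_{n\pm1}=0$, we obtain
$$\Pi_ny_n=y_n-\omega_nb_{n+1}+O(4^{-n}\omega_n),\qquad\Pi_{n+1}b_{n+1}=b_{n+1}+\omega_ny_n+O(4^{-n}\omega_n).$$

Put $\xi_n(t)=(-1)^n(\cos t\,y_n-\sin t\,b_{n+1})$. For $0\le t\le\pi/2$,
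$$T\xi_n(t)=(-1)^n\big(\cos t\,\Pi_ny_n-\sin t\,\Pi_{n+1}b_{n+1}\big)=\xi_n(t+\omega_n)+O(4^{-n}\omega_n).$$
Because $T$ is nonexpansive, these errors add. So $\lfloor\pi/(2\omega_n)\rfloor$ steps carry $(-1)^nb_n$ to within $O(4^{-n})$ of $(-1)^{n+1}b_{n+1}$.

The orbit of $b_{n_0}$ therefore passes within $O(4^{-n_0})$ of $b_n$ for every even $n\ge n_0$. These vectors are orthonormal, belong to $\ell^2_+$, and lie within $O(4^{-n})$ of $M$. The assertion follows.

Failure of strong convergence for this method is also the subject of a 2026 preprint coauthored by Patrinos, *A convex feasibility problem for which Douglas–Rachford converges only weakly*, which we know only through its citation in [12]. The point here is the simplicity of the two sets.

**Example 4.3 (variable $\beta_k$).** The algorithm of [1] lets $\beta_k$ vary in a compact subset of $(0,1)$. The strong convergence in Theorem 3.2(b) does not extend to this case, even for unconstrained linear problems.

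Let $C=Q=\ell^2$, $F=I$, $\gamma=\frac12$ and $Gb_n=2^{-n}b_n$. For $j\in\{0,1\}$, define skew operators by $S_1b_0=0$ and
$$S_jb_n=2^{-n}b_{n+1},\qquad S_jb_{n+1}=-2^{-n}b_n\qquad(n\equiv j\bmod2).$$
Put $A=G^2-2(S_0-S_1)$ and $B=G^2-(3S_1-S_0)$. Since $\|S_jx\|\le2\|Gx\|$, both are $\frac1{81}$-inverse strongly monotone. Fix $\lambda\in(0,\frac2{81})$.

On $\operatorname{span}\{b_n,b_{n+1}\}$, one step of Algorithm 3.1 equals $I+\lambda S_0+O(4^{-n})$ if $\beta_k=\frac14$. It equals $I+\lambda S_1+O(4^{-n})$ if $\beta_k=\frac34$. Using the value that matches the parity of $n$ for $\lfloor2^{n-1}\pi/\lambda\rfloor$ steps carries $b_n$ to within $O(2^{-n})$ of $b_{n+1}$. The errors add as before, so for large $n_0$ the orbit of $b_{n_0}$ does not converge strongly.

## 5 CONCLUSION

For constant parameters, $\lambda<2\eta$ and $0\in Q$, we characterized the constraint sets on which the projection algorithm converges strongly for all solvable affine inverse strongly monotone problems. On those sets it also converges strongly for operators that are polynomial near the solutions. On all other sets some modification, such as the viscosity step of [1], is needed already for affine data.

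The operators in our counterexamples are nonsymmetric. Beyond Remark 4.1, we have not determined the corresponding classification for symmetric operators.
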